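\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\vgamma}{\boldsymbol{\gamma}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\vrho}{\boldsymbol{\rho}}

\title{A short proof of inclusion probability convergence in
importance-weighted variational inference via the first-order condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorised variational approximations make Bayesian variable selection
tractable, but they can distort posterior inclusion probabilities. Mai, Quiroz
and Tran recently proved that maximising the variational R\'enyi
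importance-weighted bound, with $N$ samples and R\'enyi parameter $\alpha$,
recovers these probabilities with error $O(\sqrt{\alpha+1/(N\alpha)})$. We give
a short, self-contained proof of their theorem. It consists of differentiating
the objective once and applying a pointwise inequality, and it needs no
divergence, limiting objective or variance estimate. The same argument removes
the square root, which improves the rate from $N^{-1/4}$ to $N^{-1/2}$, and it
applies to stationary points as well as global maximisers. We further show that
positivity of the posterior is the only assumption needed, and that the new
order of the error is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian variable selection describes uncertainty about a regression model by a
posterior distribution on binary inclusion indicators. The marginals of this
distribution, the posterior inclusion probabilities (PIPs), are sums over
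exponentially many models. Variational inference avoids these sums by fitting a
distribution under which the indicators are independent, although the fitted
probabilities need not be close to the true ones. In this paper, we give an
elementary proof that they are close when the fit uses a suitable
importance-weighted objective.

\citet{carbonetto2012} found that the usual evidence lower bound (ELBO; see
\citealp{blei2017} for a review) can give poor PIPs when predictors are
correlated. Tighter objectives include the importance-weighted bound of
\citet{burda2016}, the R\'enyi bound of \citet{li2016}, and their combination
\citep{lievin2020,daudel2023}, known as the variational R\'enyi
importance-weighted (VR-IWAE) bound. For the first of these, \citet{cherief2025}
prove convergence of the variational parameter to a minimiser of the weight
variance. Our starting point is Theorem~1 of \citet{mai2026}, which bounds the
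PIP error of the VR-IWAE maximiser by a constant times
$\sqrt{\alpha+1/(N\alpha)}$. Their proof, the only one we know of, has five
parts. It identifies the PIPs as the minimiser of a forward Kullback--Leibler
(KL) divergence, approximates that divergence through the R\'enyi bound by
expanding a cumulant generating function, and compares the R\'enyi and VR-IWAE
bounds by a variance estimate. It then transfers these uniform approximations to
the optimisers and concludes with Pinsker's inequality.

This raises a question: can the PIP error be read directly from the objective
that is being optimised? We show that it can. Up to a small remainder, each
partial derivative of the VR-IWAE bound is a positive multiple of the
corresponding PIP error. The multiplier cancels from the first-order condition,
so it never has to be evaluated, and none of the five parts above is needed.

The gradient formula that we use is known, and we rederive it in a few lines. It
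rests on the leave-one-out baselines of \citet{mnih2016}. Our baseline is that
of \citet{lievin2020}, who obtain it by expanding around the leave-one-out sum
of weights, and it belongs to the family studied by \citet{daudel2026}.
Large-$N$ expansions of the gradient appear in \citet{rainforth2018},
\citet{daudel2024} and \citet[Theorem~1]{daudel2026}. These keep $\alpha$ and
the variational parameter fixed, whereas both vary with $N$ here. The
interpretation of stationarity as moment matching is also familiar for
$\alpha$-divergences, which correspond to $N=\infty$ \citep{minka2005}.

We make three contributions. First, we prove the theorem of \citet{mai2026} from
a single pointwise estimate of the integrand in the gradient formula. This gives
the stronger bound $O(\alpha+1/(N\alpha))$ and also covers stationary points.
Second, we show that their assumption on the location of the maximisers holds
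automatically for a small enough truncation level. Finally, we show that the new
bound has the correct order. The first result does not depend on the other two.

Section~\ref{sec:method} gives the setting and states the results, and
Section~\ref{sec:conclusion} discusses what remains open. The proofs are in
Section~\ref{sec:proofs}, which follows the references and whose equation
numbers carry the prefix S.

\section{Methodology}\label{sec:method}

\subsection{Bayesian variable selection and the collapsed posterior}

Let $\vgamma\in\{0,1\}^p$ record which of $p$ predictors enter the model for a
response $\mathbf y\in\mathbb R^n$. Write $P(\vgamma)=p(\vgamma|\mathbf y)$ for
its posterior after all other parameters have been integrated out. The PIPs are
\[
\rho_j^\star=\Pr(\gamma_j=1|\mathbf y)=\sum_{\vgamma}\gamma_jP(\vgamma),
\qquad j=1,\ldots,p.
\]
Our results hold for any strictly positive distribution $P$ on $\{0,1\}^p$. For
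example, the Gaussian spike-and-slab posterior in \citet[Section~2.1]{mai2026}
can be written as
\[
P(\vgamma)\propto p(\vgamma)\,|\boldsymbol\Sigma_{\vgamma}|^{-1/2}
\bigl(\mathbf y_c^\top\boldsymbol\Sigma_{\vgamma}^{-1}\mathbf y_c\bigr)^{-(n-1)/2},
\qquad
\boldsymbol\Sigma_{\vgamma}=\mathbf I_n+\mathbf X_{\vgamma}\mathbf X_{\vgamma}^\top,
\]
where $p(\vgamma)>0$ is a beta--binomial prior, $\mathbf X_{\vgamma}$ contains
the selected predictors and $\mathbf y_c$ is the centred response. It is
strictly positive whenever the response is not constant.

\subsection{Importance-weighted variational inference and PIP accuracy}

For $\vlambda\in\mathbb R^p$, the variational distribution is
\[
q_{\vlambda}(\vgamma)=\prod_{j=1}^p\rho_j^{\gamma_j}(1-\rho_j)^{1-\gamma_j},
\qquad \rho_j=\frac{1}{1+e^{-\lambda_j}}.
\]
Given $N\geq1$ and $0<\alpha<1$, it is fitted by maximising the VR-IWAE bound
\begin{equation}\label{eq:objective}
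\ell_N^{(\alpha)}(\vlambda)
=\log p(\mathbf y)+\frac{1}{1-\alpha}\,
\E\left[\log\left(\frac1N\sum_{i=1}^N
\left\{\frac{P(\vgamma^{(i)})}{q_{\vlambda}(\vgamma^{(i)})}\right\}^{1-\alpha}
\right)\right],
\end{equation}
where $\vgamma^{(1)},\ldots,\vgamma^{(N)}$ are independent with distribution
$q_{\vlambda}$. We also view \eqref{eq:objective} as a function of
$\vrho\in[0,1]^p$, omitting outcomes of probability zero on the boundary. A
point $\vrho\in(0,1)^p$ is \emph{stationary} if
$\nabla_{\vlambda}\ell_N^{(\alpha)}$ vanishes there. \citet{mai2026} work under
the following conditions.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item[(i)] $P$ is strictly positive on $\{0,1\}^p$.
\item[(ii)] The variational probabilities range over
$\mathcal R=[\varepsilon,1-\varepsilon]^p$, where
$0<\varepsilon<\min\{\rho_j^\star,1-\rho_j^\star\}$ for all $j$.
\item[(iii)] For all $N\geq1$ and $0<\alpha<1$, the maximum of
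\eqref{eq:objective} over $[0,1]^p$ is attained at a point
$\widehat{\vrho}_{N,\alpha}\in\mathcal R$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main}(i)--(ii) holds, and put
$b=\max\{\varepsilon^{-p},1/\min_{\vgamma}P(\vgamma)\}$. Let $N\geq1$ and
$0<\alpha<1$. If $\vrho\in\mathcal R$ is stationary, or maximises
\eqref{eq:objective} over $\mathcal R$, then
\begin{equation}\label{eq:main}
\max_{1\leq j\leq p}|\rho_j-\rho_j^\star|\leq 2b^3\delta,
\qquad\text{where}\quad \delta=\alpha+\frac{1}{N\alpha}.
\end{equation}
\end{theorem}

The left-hand side of \eqref{eq:main} is at most one, so it does not exceed its
own square root. This gives the first statement of the next corollary, which is
Theorem~1 of \citet{mai2026} without their restriction $\alpha\leq\alpha_0<1$.
The second statement follows by substitution in \eqref{eq:main}, and improves
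the rate $O(N^{-1/4})$ in their Corollary~1.

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{ass:main}, with $C=\sqrt{2b^3}$,
\[
\max_{1\leq j\leq p}\bigl|\widehat\rho_{j,N,\alpha}-\Pr(\gamma_j=1|\mathbf y)\bigr|
\leq C\sqrt{\alpha+\frac{1}{N\alpha}}
\]
for all $N\geq1$ and $0<\alpha<1$. If $\alpha\asymp N^{-1/2}$, the left-hand
side is $O(N^{-1/2})$.
\end{corollary}

Assumption~\ref{ass:main}(iii) asks for maximisers that stay away from the
boundary, uniformly in $N$ and $\alpha$. The gradient formula behind
Theorem~\ref{thm:main} shows that this follows from positivity.

\begin{proposition}\label{prop:interior}
Suppose that $P$ is strictly positive, and let
$\varepsilon_0=\min_{j,\vgamma}P(\gamma_j|\vgamma_{-j})$ be its smallest full
conditional probability. For all $N\geq1$ and $0<\alpha<1$, the cube
$[\varepsilon_0,1-\varepsilon_0]^p$ contains $\vrho^\star$, every stationary
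point, and a maximiser of \eqref{eq:objective} over $[0,1]^p$. Hence
Assumption~\ref{ass:main} holds for every $\varepsilon\in(0,\varepsilon_0)$.
\end{proposition}

With such an $\varepsilon$, the bound \eqref{eq:main} therefore applies to all
stationary points, including every local maximiser in $\vlambda$. Finally, its
order cannot be improved in general, however $\alpha$ is chosen as a function of
$N$ with $\delta\to0$.

\begin{proposition}\label{prop:sharp}
There are a strictly positive distribution $P$ on $\{0,1\}^2$ and constants
$c,\delta_0>0$ such that, whenever $\delta\leq\delta_0$, every stationary point
satisfies $\max_j|\rho_j-\rho_j^\star|\geq c\delta$.
\end{proposition}

\section{Conclusion and future research}\label{sec:conclusion}

The convergence theorem of \citet{mai2026} follows directly from the first-order
condition for the VR-IWAE bound. This route also gives the correct order of the
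error and removes the need for global optimisation. Our constant, like theirs,
depends on the extreme importance weights, and $b\geq2^p$. The result thus
concerns a fixed posterior, and does not explain good performance at moderate
$N$ in high dimensions. It would be useful to find conditions, such as sparsity
or weak dependence, under which the constant grows slowly with $p$. Another
direction is to treat the iterates of stochastic gradient ascent, for which the
gradient estimate \eqref{eq:key}, valid throughout $\mathcal R$, may be a
starting point.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first express the gradient through a single draw, and then compare it with
the PIP error. The claim is trivial for $N=1$, since then $\delta>1$, so let
$N\geq2$. Fix $j$ and define
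\[
s_i=\gamma_j^{(i)}-\rho_j,\qquad
U_i=\frac{P(\vgamma^{(i)})}{q_{\vlambda}(\vgamma^{(i)})},\qquad
W_i=U_i^{1-\alpha},\qquad
T=W_2+\cdots+W_N.
\]
Write $s,U,W$ for $s_1,U_1,W_1$. These are independent of $T$, and
\[
|s|\leq1,\qquad \E[s]=0,\qquad
\E[sU]=\sum_{\vgamma}(\gamma_j-\rho_j)P(\vgamma)=\rho_j^\star-\rho_j.
\]

\medskip
\noindent\textbf{Step 1: The gradient.}
Up to an additive constant, $(1-\alpha)\ell_N^{(\alpha)}$ is the finite sum
$\E[\log(W_1+\cdots+W_N)]$. We have
$\partial_{\lambda_j}\log q_{\vlambda}(\vgamma^{(i)})=s_i$, and hence
$\partial_{\lambda_j}W_i=-(1-\alpha)s_iW_i$. The product rule and symmetry among
the $N$ draws give
\[
G:=\frac{1-\alpha}{N}\,\partial_{\lambda_j}\ell_N^{(\alpha)}
=\E\left[s\left\{\log(W+T)-(1-\alpha)\frac{W}{W+T}\right\}\right].
\]
Subtracting $\E[s\log T]=0$, we obtain
\begin{equation}\label{eq:gradient}
G=\E\bigl[s\,\phi(W/T)\bigr],\qquad
\phi(t)=\log(1+t)-(1-\alpha)\frac{t}{1+t}.
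\end{equation}

\medskip
\noindent\textbf{Step 2: Comparison with the PIP error.}
For $t\geq0$, both $\log(1+t)$ and $t/(1+t)$ lie in $[t-t^2,t]$, so
$|\phi(t)-\alpha t|\leq t^2$. As in \citet{mai2026}, the weights are bounded:
$P$ and $q_{\vlambda}$ take values in $[1/b,1]$, so $U_i,W_i\in[1/b,b]$ and
$T\geq(N-1)/b$. The mean value theorem for $r\mapsto U^r$ gives
$|W-U|\leq\alpha b\log b$. Therefore, for every outcome,
\[
\left|\phi\Bigl(\frac WT\Bigr)-\frac{\alpha U}{T}\right|
\leq\frac{\alpha|W-U|}{T}+\frac{W^2}{T^2}
\leq\frac{\alpha}{T}\left(\alpha b\log b+\frac{b^3}{(N-1)\alpha}\right)
\leq\frac{\alpha}{T}\,2b^3\delta.
\]
Multiply by $|s|\leq1$ and take expectations. With $\kappa=\E[\alpha/T]>0$,
independence gives
\begin{equation}\label{eq:key}
\bigl|G-\kappa(\rho_j^\star-\rho_j)\bigr|\leq\kappa\,2b^3\delta.
\end{equation}
At a stationary point, $G=0$. At a maximiser over $\mathcal R$, we have
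$(\rho_j^\star-\rho_j)G\leq0$, because $\rho_j$ can be moved towards
$\rho_j^\star$ without leaving $\mathcal R$. In both cases the left-hand side of
\eqref{eq:key} is at least $\kappa|\rho_j^\star-\rho_j|$. Cancelling $\kappa$
proves \eqref{eq:main}.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:interior}]
Each $\rho_j^\star$ is an average of full conditional probabilities, so it lies
in $[\varepsilon_0,1-\varepsilon_0]$. Now fix $\vrho\in(0,1)^p$ and $j$, and keep
the notation above. We have
$\partial_{\lambda_j}\ell_N^{(\alpha)}=\E[sf(U)]$ for a strictly increasing
function $f$. For $N=1$, direct differentiation gives $f=\log$, as in the usual
mean-field equations. For $N\geq2$, the identity \eqref{eq:gradient}, which did
not use $\vrho\in\mathcal R$, gives
$f(u)=N(1-\alpha)^{-1}\E[\phi(u^{1-\alpha}/T)]$, and
$\phi'(t)=(\alpha+t)/(1+t)^2>0$.

Let $u_1$ and $u_0$ be the values of $U$ when the $j$th indicator is set to one
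and zero, respectively. Summing over this indicator yields
\[
\partial_{\lambda_j}\ell_N^{(\alpha)}=\rho_j(1-\rho_j)\,\E[f(u_1)-f(u_0)],
\qquad
\frac{u_1}{u_0}
=\frac{P(\gamma_j=1|\vgamma_{-j})}{P(\gamma_j=0|\vgamma_{-j})}\,
\frac{1-\rho_j}{\rho_j}.
\]
The derivative is thus positive if $\rho_j<\varepsilon_0$ and negative if
$\rho_j>1-\varepsilon_0$. All stationary points therefore lie in
$[\varepsilon_0,1-\varepsilon_0]^p$. Moreover, moving the coordinates one at a
time to the nearest point of $[\varepsilon_0,1-\varepsilon_0]$ cannot decrease
the objective, so a maximiser over this compact cube is a maximiser over
$(0,1)^p$.

It is also a maximiser over $[0,1]^p$, because the objective is continuous
there. Indeed, an outcome of the $N$ draws with probability $Q>0$ has
$\min P\leq U_i\leq1/Q$ for all $i$. Its contribution to
$\ell_N^{(\alpha)}-\log p(\mathbf y)$ lies between $Q\log\min P$ and
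$Q\log(1/Q)$, and so vanishes as $Q\to0$.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $P$ give the configurations $(0,0),(0,1),(1,0),(1,1)$ probabilities
$5/12,1/12,3/12,3/12$, so that $\vrho^\star=(1/2,1/3)$. Take
$\varepsilon=\varepsilon_0/2$ and $\delta\leq1$, which forces $N\geq2$. By
Proposition~\ref{prop:interior} and Theorem~\ref{thm:main}, any stationary point
satisfies $\vrho\in\mathcal R$ and $\vrho-\vrho^\star=O(\delta)$. All implied
constants below are absolute.

We carry Step~2 one order further. Since
$\phi(t)=\alpha t+t^2/2+O(\alpha t^2+t^3)$, $W=U-\alpha U\log U+O(\alpha^2)$ and
$T\asymp N$,
\[
\phi\Bigl(\frac WT\Bigr)
=\frac{\alpha}{T}\,(U-\alpha U\log U)+\frac{U^2}{2T^2}
+O\left(\frac{\alpha^3}{N}+\frac{\alpha}{N^2}+\frac1{N^3}\right).
\]
The remainder is $O(\kappa\delta^2)$, because $\kappa\asymp\alpha/N$.
Substituting in \eqref{eq:gradient} with $G=0$ and dividing by $\kappa$ gives
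\[
\rho_j-\rho_j^\star=-\alpha\,\E[sU\log U]+\tau\,\E[sU^2]+O(\delta^2),
\qquad
\tau=\frac{\E[T^{-2}]}{2\kappa}\asymp\frac1{N\alpha},
\]
where $\tau$ does not depend on $j$. The expectations $\E[sU\log U]$ and
$\E[sU^2]$ are smooth functions of $\vrho\in\mathcal R$ alone. They are
therefore within $O(\delta)$ of their values $A_j$ and $B_j$ at $\vrho^\star$,
and
\[
\vrho-\vrho^\star=-\alpha\mathbf A+\tau\mathbf B+O(\delta^2).
\]
At $\vrho^\star$, the four configurations have weights $U=5/4,1/2,3/4,3/2$,
which gives
\[
A_1=\frac1{24}\log\frac{2916}{3125}\neq0,\qquad B_1=0,\qquad B_2=\frac1{24}.
\]
Thus $\mathbf A$ and $\mathbf B$ are linearly independent, and
$\|-\alpha\mathbf A+\tau\mathbf B\|_\infty\asymp\alpha+\tau\asymp\delta$. This
term dominates the $O(\delta^2)$ remainder once $\delta$ is small enough.
\end{proof}

\end{document}
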